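# Euclidean semantic space from exact word embeddings of Markov processes

Claude

*Autonomous unpublished manuscript*

## Abstract

Theories of word embedding usually assume a latent Euclidean space and deduce that the algorithms succeed. We prove a converse. Let text be generated by a reversible Markov chain with a spectral gap on an arbitrary vocabulary, and suppose that one set of finite-dimensional word vectors reproduces its log co-occurrences at every lag. First, we show that unless some linear function of the word vectors is discrete, an affine image of them is a Gaussian autoregression which accounts for all co-occurrences. No geometry or smoothness is assumed. Second, Euclidean distance and the parallelogram rule for analogies become consequences of the fit. Third, random walks on compact connected spaces, including closed manifolds, have a multi-lag `word2vec` loss bounded away from zero in every fixed dimension.

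## 1 Introduction

Algorithms such as `word2vec` [15] and `GloVe` [17] fit log co-occurrence counts by inner products of vectors. Their objectives say nothing about the shape of the set of word vectors, which could be a sphere, a curved surface or a fractal. Yet the vectors are used as points of a flat space, in which distance measures similarity and addition solves analogies.

Hashimoto, Alvarez-Melis and Jaakkola [8] explained this through *metric recovery*. If words are points of $\mathbb R^d$ and sentences are Gaussian random walks, then log co-occurrences are squared distances up to biases, and the standard algorithms recover the points. They extended the link with distance to manifolds by Varadhan's formula, and they assumed a Euclidean space in their topic model because analogies require one. This leaves the reverse question open. Which Markov processes can word vectors represent, and must their latent space be Euclidean?

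We answer this question for exact representations of reversible chains, in three parts. First, we prove that a representation with no discrete direction exists only for Gaussian autoregressions (Theorem 3). Second, we derive from this the metric and additive structure that earlier theories assume. Third, we show that the obstruction on compact spaces already appears for finitely many lags and finite vocabularies (Corollary 4). Complete proofs are in the supplement.

## 2 Word vectors and latent spaces

The parallelogram model of analogy is due to Rumelhart and Abrahamson [18]. Levy and Goldberg [12] related `word2vec` to a factorization of pointwise mutual information (PMI). The generative accounts in [2, 8] obtain such a factorization from a walk in a latent Euclidean space, and [1, 6, 17] obtain parallelograms from assumed identities between conditional probabilities. Korchinski et al. [11] replace the Euclidean space by independent binary attributes. Karkada et al. [10] derive curved embeddings from an assumed translation symmetry. Identifiability theorems for contrastive learning, such as [21], likewise begin with a given latent space and conditional law. The softmax bottleneck [20] is the observation that a log-bilinear model restricts the rank of the log probabilities, but it does not identify the processes that obey the restriction. We know of no converse to these results, even for diffusions on manifolds.

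In probability, the closest classifications concern diffusions with polynomial eigenfunctions [3, 14]. They assume both the diffusion property and the polynomial structure, which we have to derive. Our proof borrows several classical ideas. Analytic continuation in time is a known route to Gaussian bounds [5]. The principle that a zero-free entire function of limited growth is Gaussian underlies Hudson's theorem [9]. We also use the first correction to Varadhan's formula [16, 19] and the flatness of manifolds with constant volume density [4].

## 3 Recovering a semantic space from word embedding

### 3.1 Log co-occurrence at every lag

A vocabulary is a probability space $(\mathcal X,\pi)$, where $\pi$ is the unigram distribution. An infinite $\mathcal X$ represents the large vocabulary limit. A sentence is a stationary reversible Markov chain with

$$\mathbb P(X_1\in dy\mid X_0=x)=p(x,y)\,\pi(dy),\tag{1}$$

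where $p>0$ is symmetric and measurable, and $\int p(x,y)\pi(dy)=1$ for every $x$. We write $P$ for the transition operator on $L^2(\pi)$. The chain has a *spectral gap* if, for some $\gamma>0$, $\|Pf\|\le e^{-\gamma}\|f\|$ whenever $f$ has mean zero.

Put $p_1=p$ and $p_{t+1}(x,y)=\int p_t(x,z)p(z,y)\pi(dz)$. Then $\log p_t$ is the PMI of two words $t$ positions apart.

**Definition 1** (Exact embedding). *A measurable map $u:\mathcal X\to\mathbb R^D$ is an exact embedding if for every lag $t\ge1$ there are context vectors $c_t(y)\in\mathbb R^D$ and real biases $a_t,b_t$ such that*

$$\log p_t(x,y)=\langle u(x),c_t(y)\rangle+a_t(x)+b_t(y)\qquad\text{for all }x,y.\tag{2}$$

Each word has one vector, while contexts and biases are free at each lag, as in position-dependent skip-gram [13]. Equation 2 says that the softmax model of `word2vec`, with biases, equals the true lag-$t$ law. It is also the condition for a perfect fit by `GloVe`. Expanding the square shows that it includes the metric regression model of [8].

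**Definition 2** (Discrete direction). *A vector $v\in\mathbb R^D$ is a discrete direction if $\langle v,u(X_0)\rangle$ lies almost surely in a locally finite subset of $\mathbb R$ and is not almost surely constant.*

There is no discrete direction if, for example, the law of $u(X_0)$ has connected support.

### 3.2 Rigidity of exact embeddings

For $|r|<1$, the Mehler kernel is

$$m_r(a,b)=(1-r^2)^{-1/2}\exp\left(\frac{2rab-r^2(a^2+b^2)}{2(1-r^2)}\right).$$

**Theorem 3** (Exact embeddings are Gaussian). *Suppose the chain in Eq. 1 has a spectral gap and an exact embedding $u:\mathcal X\to\mathbb R^D$ with no discrete direction. Then there are $0\le d\le D$, an affine map $\ell:\mathbb R^D\to\mathbb R^d$, and numbers $0<|\theta_i|<1$ such that $\zeta=\ell\circ u$ has law $N(0,I_d)$ under $\pi$, and for every $t\ge1$ and almost all $x,y$,*

$$p_t(x,y)=\prod_{i=1}^d m_{\theta_i^t}\big(\zeta_i(x),\zeta_i(y)\big).\tag{3}$$

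*In particular $\zeta_i(X_{t+1})=\theta_i\zeta_i(X_t)+\sqrt{1-\theta_i^2}\,\varepsilon_{t,i}$ with independent standard normal $\varepsilon_{t,i}$.*

Conversely, a chain defined by Eq. 3 has a spectral gap, and $\zeta$ is an exact embedding with no discrete direction. The theorem is therefore a characterization. It has two immediate consequences.

**Metric:** At every even lag, for a bias $h_t$,

$$-\log p_t(x,y)=\frac12\sum_{i=1}^d\frac{\theta_i^t}{1-\theta_i^{2t}}\big(\zeta_i(x)-\zeta_i(y)\big)^2+h_t(x)+h_t(y).$$

This is the metric recovery relation of [8, Lemma 1]. Its positive definiteness was not assumed in Eq. 2.

**Analogies:** Outside a null set of words, the ratios $p_t(a,\cdot)/p_t(b,\cdot)$ and $p_t(c,\cdot)/p_t(e,\cdot)$ are proportional exactly when $\zeta(e)=\zeta(b)-\zeta(a)+\zeta(c)$. Since $\zeta$ has full support, every neighborhood of this ideal point contains words. On a curved set of vectors the ideal point would generally lie off the set.

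### 3.3 Role of the hypotheses

**Discrete directions:** Every finite chain has an exact one-hot embedding, and its product with a Gaussian autoregression has an exact embedding too. The attribute model of [11], read as a product of two-state chains, falls on this side of the dichotomy.

**Several lags:** The walk of [8], with transitions proportional to $\exp(-\|x-y\|^2/\sigma^2)$, satisfies Eq. 2 at lag one wherever the words are placed. A single lag does not constrain the geometry.

**Reversibility:** On the two-dimensional torus let $p((a,b),(a',b'))\propto e^{\cos(b-a')}$. Then $p_t=1$ for $t\ge2$, so $u=(\cos b,\sin b)$ satisfies Eq. 2 and is supported on a circle.

## 4 From Markov chains to flat diffusions

The difficulty in Theorem 3 is that the word vectors may occupy any subset of a large space, with an indefinite bilinear form at each lag. Time is also discrete, so at the outset there is no short-time limit in which geometry could appear. The proof has four steps.

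**(1) Interpolating between lags:** Expanding Eq. 2 at large lags shows that the eigenfunctions of $P$ are polynomials in $u$. The spectral expansion then continues to complex times with positive real part. A zero of the continued kernel would produce a discrete direction, so the kernel is positive at all positive real times (section S1).

**(2) Constructing the manifold:** The kernel extends to the complex algebraic variety generated by the word vectors, where it satisfies a Varadhan formula (section S2). The generator has no jumps and is elliptic, so it defines a Riemannian metric (section S3).

**(3) Removing curvature:** The next term in Varadhan's formula is the logarithm of the volume density. It is both a polynomial and the logarithm of a rational function, so it vanishes and the metric is flat (section S4).

**(4) Identifying the process:** The norm of the kernel at a complex point decreases in time. This rules out poles and forces the log kernel to be quadratic in the flat coordinates (section S5).

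## 5 Word embeddings of compact manifolds

A nonconstant Gaussian is unbounded, so Theorem 3 excludes compact connected latent spaces. The exclusion persists for finite vocabularies. For a chain $P_n$ on a finite set $\mathcal X_n$ with stationary law $\pi_n$, define the excess `word2vec` loss

$$\mathcal E_{D,T}(P_n)=\inf\sum_{t=1}^T\sum_{x}\pi_n(x)\,\mathrm{KL}\big(P_n^t(x,\cdot)\,\|\,\widehat P_t(x,\cdot)\big).$$

The infimum is over all models $\widehat P_t(x,y)\propto\exp(\langle u(x),c_t(y)\rangle+b_t(y))$ of dimension $D$, with no bound on the parameters.

**Corollary 4** (Loss on compact spaces). *Let $\mathcal X$ be a compact connected metric space, let $\pi$ have full support, and let $p$ in Eq. 1 be continuous and not identically $1$. For every $D$ there are $T$ and $\delta>0$ with the following property. If $\mathcal X_n\subset\mathcal X$, $\pi_n\to\pi$ weakly, and*

$$\max_{x,y\in\mathcal X_n}\big|P_n^t(x,y)/\pi_n(y)-p_t(x,y)\big|\to0\qquad(t\le T),$$

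*then $\mathcal E_{D,T}(P_n)\ge\delta$ for all large $n$.*

The proof is in section S6. The corollary covers the Gaussian walk of [8] when the words are sampled from a density with compact connected support. It also covers graph walks that satisfy a local limit theorem toward a reversible elliptic diffusion on a closed connected manifold, observed at multiples of a fixed diffusion time. It is consistent with the manifold result of [8], which concerns only the leading term as that time tends to zero.

## 6 Discussion

For reversible chains with a spectral gap and no discrete direction, a Euclidean semantic space is forced by the requirement that the same word vectors fit every lag. The distribution of the words and the dynamics are forced as well.

We have not classified chains with a discrete direction. We conjecture that, after merging words with identical transitions, they are products of a finite chain and a Gaussian autoregression. We also do not know whether the spectral gap can be dropped, or whether the word vectors may vary with the lag. Our results concern individual lags rather than counts pooled over a window, and the constants in Corollary 4 are not explicit.

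# Supplement

Sections S1–S5 prove Theorem 3 and assume its hypotheses throughout.

## S1 Interpolating between lags

**Reduced word vectors:** For a set $\mathcal X_0$ of full measure, consider the space of functions on $\mathcal X_0$ spanned by $1$ and by $\log p_t(\cdot,y)-\log p_t(\cdot,y')$, where $y,y'\in\mathcal X_0$ and $t\ge4$ is even. By Eq. 2 these are affine functions of $u$. Choose $\mathcal X_0$ to minimize the dimension of this space, so that removing a further null set does not change it.

Take a basis $1,\bar u_1,\dots,\bar u_N$. We write $x$ both for a word and for $\bar u(x)\in\mathbb R^N$, and $\pi$ also for the law of this vector. Let $M\subset\mathbb R^N$ be its support, and discard the words outside $M$. Then $\mathcal X_0$ is dense in $M$ and spans $\mathbb R^N$ affinely.

The left side of the next identity is linear in $x-x'$, and by symmetry it is linear in $y-y'$. Hence there are symmetric matrices $A_t$ with

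$$\log\frac{p_t(x,y)p_t(x',y')}{p_t(x,y')p_t(x',y)}=(x-x')^TA_t(y-y')\qquad(t=4,6,\dots)\tag{S1}$$

on $\mathcal X_0$. By the choice of basis, the $A_t$ have no common nonzero null vector. We use the absence of discrete directions in the following form.

(ND) *An affine function on $\mathbb R^N$ that is integer valued on $\mathcal X_0$, or takes finitely many values there, is constant.*

Let $\mathcal H=(\ker P)^\perp$, and write $P^2=e^{-2H}$ on $\mathcal H$. The spectrum of $H$ lies in $\{0\}\cup[\gamma,\infty)$, and $\ker H$ consists of the constants.

**Lemma S1.1** (Polynomial eigenfunctions). *The space $\mathcal H$ has an orthonormal basis of real polynomials $\phi_0=1,\phi_1,\dots$ with $H\phi_k=\lambda_k\phi_k$ and $\#\{k:\lambda_k\le\lambda\}=O(1+\lambda^N)$. For even $t\ge4$ and $x,y\in\mathcal X_0$,*

$$p_t(x,y)=\sum_k e^{-\lambda_kt}\phi_k(x)\phi_k(y).$$

*Proof.* Put $k_x=p(x,\cdot)$, so that $\|k_x\|^2=p_2(x,x)<\infty$. Let $E$ be the spectral measure of $H$, and set $\nu_{xy}(d\lambda)=e^{2\lambda}\langle k_x,E(d\lambda)k_y\rangle$. The Laplace transform of $\nu_{xy}$ at an even $t\ge4$ is $p_t(x,y)$.

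We have $\nu_{xy}=\delta_0+\nu'_{xy}$ with $\nu'_{xy}$ supported in $[\gamma,\infty)$. So $\log\nu_{xy}:=\sum_{n\ge1}(-1)^{n+1}(\nu'_{xy})^{*n}/n$ is locally finite, and its Laplace transform converges absolutely to $\log p_t(x,y)$ for large even $t$. These values determine a measure, by Weierstrass approximation in $e^{-2\lambda}$. Fix $o\in\mathcal X_0$. Equation S1 gives a matrix-valued measure $\alpha$ with

$$\log\nu_{xy}-\log\nu_{xo}-\log\nu_{oy}+\log\nu_{oo}=(x-o)^T\alpha\,(y-o).\tag{S2}$$

Let $I_j=[0,(j+1)\gamma)$. We show by induction that for every $f$ in the range of $E(I_j)$, the function $x\mapsto\langle k_x,f\rangle$ is a polynomial of degree at most $j$ on $\mathcal X_0$. The same then holds for the measure-valued function $x\mapsto\nu_{xy}|_{I_j}$. The case $j=0$ is clear.

For the inductive step, split $\nu'_{xy}$ into its restrictions $\nu^i$ to $[i\gamma,(i+1)\gamma)$, $i\ge1$. A convolution $\nu^{i_1}*\dots*\nu^{i_n}$ charges $I_j$ only if $i_1+\dots+i_n\le j$. For $n\ge2$ it is then a polynomial in $x$ of degree at most $j$, by induction. By Eq. S2, so is $(\nu_{xy}-\nu_{xo})|_{I_j}$. This proves the claim for $f=E(I_j)(k_y-k_o)$.

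These vectors and $1$ span a dense subspace of the range of $E(I_j)$. Indeed, if $f$ in the range is orthogonal to them, then $Pf$ is constant with mean zero, so $f\in\ker P$ and $f=0$. The induction is complete because a finite-dimensional space of functions is closed under pointwise limits.

Since $P$ is injective on $\mathcal H$, the range of $E(I_j)$ has dimension at most $\binom{N+j}{N}$. Choose an orthonormal basis with $P\phi_k=\pm e^{-\lambda_k}\phi_k$, and take the versions $\phi_k(x)=\pm e^{\lambda_k}\langle k_x,\phi_k\rangle$. □

After removing a null set, $\sum_k(1+\lambda_k)^{-N-1}\phi_k(x)^2<\infty$ on $\mathcal X_0$. So for $x,y\in\mathcal X_0$ the series

$$q_s(x,y)=\sum_ke^{-\lambda_ks}\phi_k(x)\phi_k(y)$$

is holomorphic in $\Re s>0$, satisfies $\int q_s(x,y)\pi(dy)=1$, and obeys

$$|q_s(x,y)|\le C_{xy}\big(1+(\Re s)^{-N-1}\big).\tag{S3}$$

Translate so that $0\in\mathcal X_0$, and take $o=0$. The measure $\alpha$ has atoms $\alpha_\mu$ at the positive elements $\mu$ of the locally finite semigroup generated by the $\lambda_k$. For large $\Re s$, put $A_s=\sum_\mu\alpha_\mu e^{-\mu s}$.

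**Lemma S1.2** (No complex zeros). *The matrix $A_s$ extends holomorphically to $\Re s>0$, and $q_s(x,y)\ne0$ there for $x,y\in\mathcal X_0$. Moreover $x=F(\phi(x))$ on $M$ for a polynomial map $F$ and a finite vector $\phi$ of eigenfunctions.*

*Proof.* By Eq. S2, for large $\Re s$,

$$q_s(x,y)q_s(x',y')=q_s(x,y')q_s(x',y)\exp\big((x-x')^TA_s(y-y')\big).\tag{S4}$$

Take logarithmic derivatives in $s$ with $x'=y'=0$. This continues $\partial_sA_s$ meromorphically to $\Re s>0$, with simple poles. If $R$ is a residue, then $x^TRy$ is a signed sum of four orders of vanishing, hence an integer for all $x,y\in\mathcal X_0$. By (ND), $R=0$. So $A_s$ is holomorphic and Eq. S4 holds throughout the half-plane.

Suppose $q_s(x,y)=0$. The rows of $q_s$ integrate to $1$, so there are $x',y'$ with $q_s(x,y')q_s(x',y)\ne0$. This contradicts Eq. S4.

Finally, $A_s$ is real on the real axis, so it agrees with the matrices of Eq. S1. Hence the $\alpha_\mu$ have no common nonzero null vector, and the functions $x\mapsto x^T\alpha_\mu y$ span the linear functions. By Eq. S2 each is a polynomial in finitely many $\phi_k(x)$. □

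Let $\Phi_s=\log q_s$ be the branch that tends to zero as $\Re s\to\infty$. It is real for real $s$.

## S2 Varadhan's formula on the variety of word vectors

We need Carathéodory's coefficient inequality in the following form.

**Lemma S2.1** (Coefficient bound). *Let $f$ be holomorphic on $\Re s>t$ with $\Re f\le B$. Suppose $f=\sum_{\mu>0}f_\mu e^{-\mu s}$, with absolute convergence for large $\Re s$. Then $|f_\mu|\le2Be^{\mu t}$.*

*Proof.* The Borel–Carathéodory inequality bounds $f$ on every smaller half-plane. Means along vertical lines can therefore be computed by shifting to the region of absolute convergence. For $t'>t$, the nonnegative function $\tau\mapsto B-\Re f(t'+i\tau)$ has mean $B$, and its product with $e^{i\mu\tau}$ has mean $-\frac12f_\mu e^{-\mu t'}$. □

For $\Re s>1$, Cauchy–Schwarz gives $2\Re\Phi_s(x,y)\le\log q_1(x,x)+\log q_1(y,y)$. The lemma therefore bounds each $x^T\alpha_\mu y$, and hence $|x|$, by a multiple of $1+\log q_1(x,x)$. Since $\int q_1(x,x)\pi(dx)=\sum_ke^{-\lambda_k}<\infty$, *all moments of $\pi$ are finite*.

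Let $Z\subset\mathbb C^N$ be the Zariski closure of $M$, and let $Z_{\mathbb R}=Z\cap\mathbb R^N$. Any subset of $M$ of full measure meets each irreducible component of $Z$ in a Zariski dense set. In particular each component has positive mass and is defined over $\mathbb R$. The identity $x=F(\phi(x))$ holds on $Z$, so the eigenfunctions separate its points.

Let $U$ be the space of real polynomials, restricted to $Z$, that are $O(1+|y|^2)$ on $Z$. This space is finite-dimensional. Indeed, a $d$-dimensional component has a finite linear projection $\varpi$ onto $\mathbb C^d$ with $|y|\le C(1+|\varpi y|)$. Let polynomials $e_j$ form a basis of its function field over $\mathbb C(\varpi)$. For $f\in U$, the sums of $fe_j$ over the fibers are polynomials of bounded degree, and they determine $f$ on the component.

**Lemma S2.2** (Complex word vectors). *For $\Re s>0$ the series $q_s$ converges locally uniformly on $Z\times Z$, and*

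$$q_s=e^{\Phi_s},\qquad \Phi_s(x,y)=x^TA_sy+h_s(x)+h_s(y),$$

*where $h_s\in U\otimes\mathbb C$ is holomorphic in $s$ and real for real $s$.*

*Proof.* Regard Eq. S4 as an identity of formal series in the $e^{-\mu s}$:

$$q(x,y)=q(x,0)\,q(0,y)\exp(x^TAy)/q(0,0).\tag{S5}$$

Each coefficient is a polynomial identity, so Eq. S5 holds on $Z\times Z$.

Fix a cutoff $K$, and use the submultiplicative seminorm $\|f\|_t=\sum_{\mu\le K}|f_\mu|e^{-\mu t}$. For $y\in Z$ put

$$S(t)=\|q(y,\bar y)\|_t=\sum_{\lambda_k\le K}e^{-\lambda_kt}|\phi_k(y)|^2.$$

Cauchy–Schwarz gives $\|q(y,0)\|_t^2\le q_{t/2}(0,0)\,S(3t/2)$. For $t$ at least some $t_0$, each of $\|A\|_t$, $\|1/q(0,0)\|_t-1$ and $q_{t/2}(0,0)-1$ is at most $Ce^{-\gamma t/2}$, where $C$ and $t_0$ do not depend on $K$ or $y$. So Eq. S5 yields

$$S(t)\le\exp\big(C(1+|y|^2)e^{-\gamma t/2}\big)\,S(3t/2).$$

Iterate, use $S(\infty)=1$, and let $K\to\infty$. We obtain $q_{t_0}(y,\bar y)\le e^{C(1+|y|^2)}$.

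For $\Re s\ge t_0$ all the series in Eq. S5 now converge absolutely. The series $q_s(\cdot,y)$ also converges in $L^2(\pi)$ and has integral $1$, so $q_s(0,y)\neq0$. By Lemma S2.1, the coefficients of $\log q_s(0,y)$, which are polynomials in $y$, belong to $U$.

Choose $y_j\in\mathcal X_0$ and $f_j\in U$ such that $f=\sum_jf(y_j)f_j$ for all $f\in U$. Define

$$h_s=\sum_j\Phi_s(0,y_j)f_j-\tfrac12\Phi_s(0,0).$$

This is holomorphic on $\Re s>0$, and the claimed formula holds for large $\Re s$.

Landau's theorem [7] states that a Dirichlet series with nonnegative coefficients is singular at its abscissa of convergence. Hence $q_s(y,\bar y)$ converges for all $\Re s>0$. Its tail beyond $K$ at $s=t$ is at most $e^{-Kt/2}\exp\Phi_{t/2}(y,\bar y)$. Cauchy–Schwarz and analytic continuation give the remaining claims. □

For $x\in Z_{\mathbb R}$ and real $t>0$, it follows that $\mu_{t,x}=q_t(x,\cdot)\,\pi$ is a probability measure with

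$$\int\phi_k\,d\mu_{t,x}=e^{-\lambda_kt}\phi_k(x).\tag{S6}$$

The kernels $q_t$ satisfy the Chapman–Kolmogorov equation. By Cauchy's estimates, the series may be differentiated termwise at smooth points of $Z$, both pointwise and in $L^2(\pi)$. Limits and bounds for polynomials below are taken in fixed finite-dimensional spaces, so they hold locally uniformly with all derivatives.

**Lemma S2.3** (Varadhan's formula). *As $t\to0$, the matrices $tA_t$ converge to some $Q$, and*

$$\Phi_t(x,x)=O(\log(1/t)),\qquad -t\Phi_t(x,y)\to\sigma(x,y):=\tfrac12(x-y)^TQ(x-y).$$

*We have $\sigma\ge0$ on $Z_{\mathbb R}\times Z_{\mathbb R}$. If $x,z\in M$ and $\sigma(x,z)=0$, then $Qx=Qz$.*

*Proof.* If $\Re w>1$, then $\Re(1/w)\ge|w|^{-2}$. By Eq. S3, for $x,y\in\mathcal X_0$ and large $C$, the function

$$C+(2N+2)\log|w|-\Re\Phi_{1/w}(x,y)$$

is positive and harmonic on this half-plane. By the Herglotz representation, its ratio to $w$ converges as $w\to+\infty$. Thus $t\Phi_t(x,y)$ converges, and so does $tA_t$.

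On $\mathcal X_0$ we have $0\le\Phi_t(x,x)\le C_x\log(1/t)$ for small $t$, and finitely many points of $\mathcal X_0$ determine these polynomials. The limit formula follows from

$$2\Phi_t(x,y)-\Phi_t(x,x)-\Phi_t(y,y)=-(x-y)^TA_t(x-y).\tag{S7}$$

The left side is nonpositive at real points by Cauchy–Schwarz, so $\sigma\ge0$.

Restrict the Chapman–Kolmogorov integral, with times $\epsilon t$ and $(1-\epsilon)t$, to a small ball around $z\in M$. Letting $t\to0$ and then shrinking the ball gives

$$\sigma(x,y)\le\sigma(x,z)/\epsilon+\sigma(z,y)/(1-\epsilon).$$

If $x,z\in M$ and $\sigma(x,z)=0$, let $\epsilon\to0$, and then exchange $x$ and $z$. We get $\sigma(x,\cdot)=\sigma(z,\cdot)$ on $M$, so $Qx=Qz$. □

## S3 The generator is an elliptic diffusion

If $Z$ is finite, then (ND) gives $N=0$, so $\mathcal H$ consists of the constants and Theorem 3 holds with $d=0$. From now on let $d=\dim Z\ge1$, and let $Y$ be any component of dimension $d$. We use a standard fact.

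(EXP) *On an irreducible variety, exponentials of polynomials whose pairwise differences are nonconstant are linearly independent over the rational functions.*

To see this, divide a shortest relation by its first term and differentiate. Minimality forces $e^f$ to be rational for some nonconstant polynomial $f$. This is impossible, since the level sets of $e^f$ have infinitely many components.

**Lemma S3.1** (Diffusion equation). *There is a nonempty open set $\Omega$ of smooth real points of $Y$ on which $Q$ restricts to a Riemannian metric $g$. There is also a rational vector field $b$, regular on $\Omega$, such that with $L=\frac12\Delta_g+b$,*

$$\partial_t\Phi_t=\tfrac12\nabla\Phi_t\cdot\nabla\Phi_t+L\Phi_t\qquad\text{on }\Omega\times Z.\tag{S8}$$

*Derivatives act on the first variable, and the dot is the bilinear extension of $g$.*

*Proof.* Within this proof, $\nabla$ denotes the gradient in $\mathbb R^N$.

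**A generator at almost every point.** Put $w=(1+|\phi|^2)^m$ for an integer $m\ge1$. Since $w$ increases with $|\phi|$,

$$\big(w(z)\phi(z)-w(x)\phi(x)\big)\cdot\big(\phi(z)-\phi(x)\big)\ge\tfrac12w(z)\,|\phi(z)-\phi(x)|^2.$$

By symmetry and Eq. S6, the integral of the left side against $\mu_{t,x}(dz)\pi(dx)$ is the finite sum $2\sum_k(1-e^{-\lambda_kt})\int w\phi_k^2\,d\pi=O(t)$.

Sum over $m$ with small weights and apply Fatou's lemma. For almost every $x$ there are $t_n\to0$ such that, with $\eta_n=\mu_{t_n,x}/t_n$, the integrals $\int w\,|\phi-\phi(x)|^2d\eta_n$ are bounded for every $m$. Expanding $F$ at $\phi(x)$ and using Eq. S6, we see that $\int(z-x)\,d\eta_n$ and $\int|z-x|^2(1+|z|)^m\,d\eta_n$ are bounded too.

Along a subsequence, $\int(z-x)\,d\eta_n\to v$ and

$$(z-x)(z-x)^T\eta_n(dz)\to\Gamma\,\delta_x+(z-x)(z-x)^TJ(dz)$$

weakly and with all moments. Here $\Gamma$ is positive semidefinite and $J$ is a positive measure on $M\setminus\{x\}$. By Lemma S2.3, $J$ is supported where $Qz=Qx$. For a polynomial $f$, Taylor's formula shows that $\int(f-f(x))\,d\eta_n$ converges to

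$$L_xf=v\cdot\nabla f(x)+\tfrac12\operatorname{tr}\big(\Gamma\nabla^2f(x)\big)+\int\big(f(z)-f(x)-(z-x)\cdot\nabla f(x)\big)J(dz).$$

We have $L_x\phi_k=-\lambda_k\phi_k(x)$, and $L_xf=0$ if $f$ vanishes on $Z$. Let $Y_0$ be the set of such $x$ that lie in $Y$ and are smooth points of $Z$. It is Zariski dense in $Y$.

**Ellipticity.** Fix $x\in Y_0$, with real tangent space $T_x$. If $f$ vanishes on $Z$, then $0=L_xf^2=\nabla f^T\Gamma\nabla f$. So the range of $\Gamma$ lies in $T_x$. Differentiating Eq. S6 along $\tau\in T_x$ gives the identity behind the Cramér–Rao bound,

$$e^{-\lambda_kt}\,\partial_\tau\phi_k(x)=\operatorname{Cov}_{\mu_{t,x}}\big(\phi_k(z),\ \tau^TA_tz\big).$$

Let $t=t_n\to0$. The jumps contribute nothing because $Q(z-x)=0$ on the support of $J$. Hence $\partial_\tau\phi_k(x)=\nabla\phi_k(x)^T\Gamma Q\tau$. The differential of $\phi$ is injective on $T_x$, so $\Gamma Q\tau=\tau$. It follows that $g=Q|_{T_x}$ is positive definite and that $\Gamma$ is its inverse.

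**No jumps.** The differential of $Q|_Y$ is injective at $x$, so $Q(Y)$ has dimension $d$. Since $\dim Z=d$, the values of $Q|_Z$ with infinite fiber lie in a variety of dimension less than $d$. Remove its preimage from $Y_0$, which remains Zariski dense.

Now $J=\sum_jc_j\delta_{z_j}$ is a finite sum with $c_j>0$, and

$$L_xf=D_xf+\sum_jc_j\big(f(z_j)-f(x)\big).$$

Here $D_x$ is a second-order operator at $x$ that annihilates constants and the ideal of $Z$. Thus $D_x=\frac12\Delta_g+b_x$ with $b_x\in T_x$. Apply $L_x$ termwise to $q_t(\cdot,y)$ and divide by $q_t(x,y)$. The terms coming from $\partial_t$ and $D_x$ are polynomials in $y$. Therefore

$$\sum_jc_j\,e^{h_t(z_j)-h_t(x)}\exp\big((z_j-x)^TA_ty\big)$$

is a polynomial in $y\in Z$.

On a component of $Z$, group the terms whose exponents differ by constants. These constants are real, so no group cancels. By (EXP), each $(z_j-x)^TA_ty$ is constant on each component. By (ND), $A_t(z_j-x)=0$ for all $t$. This forces $z_j=x$, which is excluded. Hence $J=0$.

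**The drift.** Choose $d$ eigenfunctions that are local coordinates at some point of $Y_0$. For these, the equations $b\phi_k=-\lambda_k\phi_k-\frac12\Delta_g\phi_k$ define a rational vector field $b$, regular on a neighborhood $\Omega$ of that point. It equals $b_x$ on a Zariski dense set. So $L\phi_k=-\lambda_k\phi_k$ holds for every $k$ as an identity of rational functions. Summing the series gives $\partial_tq_t=Lq_t$, which is Eq. S8. □

## S4 Flatness

Multiply Eq. S8 by $t^2$, let $t\to0$, and use l'Hôpital's rule. This gives

$$\nabla\sigma\cdot\nabla\sigma=2\sigma\qquad\text{on }\Omega\times Z.\tag{S9}$$

Near $y\in\Omega$, the function $\sqrt{2\sigma(\cdot,y)}$ vanishes only at $y$ and has unit gradient elsewhere, so it is the Riemannian distance to $y$. Shrink $\Omega$ to a small geodesically convex ball on which $2\sigma$ is the squared distance.

Let $\Theta(x,y)$ be the volume density at $x$ in normal coordinates centered at $y$. We use the standard formulas

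$$\Theta^{-1}=\frac{\det(-\partial_x\partial_y\sigma)}{\sqrt{\det g(x)\det g(y)}},\qquad\Delta_g\sigma=d+\nabla\sigma\cdot\nabla\log\Theta,$$

$$\Theta(\exp_yv,y)=1-\tfrac16\mathrm{Ric}(v,v)+O(|v|^3).$$

The first shows that $\Theta$ is symmetric and that $\Theta^2$ is a rational function.

**Lemma S4.1** (The metric is flat). *There is a linear map $\xi:\mathbb R^N\to\mathbb R^d$ that restricts to an isometry on $\Omega$. For $v,v'$ in the complex span $W$ of $Y-Y$,*

$$v^TA_tv'=\frac{\xi(v)\cdot\xi(v')}{t}+o(1)\qquad(t\to0).\tag{S10}$$

*Proof.* Define $\beta(x,y)=-\frac12\log\Theta(x,y)-\int_y^xg(b,\cdot)$, where the integral is along the geodesic. It is analytic and solves the transport equation $\nabla\sigma\cdot\nabla\beta=d/2-L\sigma$. Fix $y\in\Omega$, and let $\Psi_t=\Phi_t+\sigma/t-\beta$, as a function of $x$. By Eqs. S8 and S9,

$$t\,\partial_t\Psi_t+\nabla\sigma\cdot\nabla\Psi_t=t\Big(\tfrac12|\nabla(\Psi_t+\beta)|^2+L(\Psi_t+\beta)\Big)-\frac d2.$$

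The functions $\Psi_t$ lie in the finite-dimensional space $U|_\Omega+\mathbb R\beta$ of analytic functions. For some $K\ge2$, an element of this space is determined up to a constant by its Taylor coefficients of orders $1,\dots,K$ in normal coordinates at $y$. Let $\psi_1$ collect the coefficients of $\Psi_t$ of order $1$, and $\psi_2$ those of orders $2,\dots,K$. The operator $\nabla\sigma\cdot\nabla$ multiplies a coefficient of order $j$ by $j$. Therefore

$$\Big|\frac d{dt}(t\psi_1)\Big|\le Ct\big(1+|\psi_1|^2+|\psi_2|^2\big),\qquad t\frac d{dt}|\psi_2|+2|\psi_2|\le Ct\big(1+|\psi_1|^2+|\psi_2|^2\big).$$

By Lemma S2.3, $t\psi_2\to0$. Also $\psi_1=O(\log(1/t))$, since by symmetry the gradient of $\Phi_t(\cdot,y)$ at $y$ is half the gradient of $\Phi_t(x,x)$ there.

For small $t$ we may thus absorb $Ct|\psi_2|^2$ into $\frac12|\psi_2|$, which gives $\frac d{dt}(t^{3/2}|\psi_2|)\le Ct^{3/2}\log^2t$. Integrating from $0$ yields $\psi_2=O(t\log^2t)$. The first inequality then yields the same bound for $\psi_1$. We have shown that

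$$\Phi_t(x,y)-\Phi_t(y,y)=-\sigma(x,y)/t+\beta(x,y)+o(1).\tag{S11}$$

Add the same formula with $x$ and $y$ exchanged. The line integrals cancel, and Eq. S7 gives

$$(x-y)^T(A_t-Q/t)(x-y)\to\log\Theta(x,y).\tag{S12}$$

So $\log\Theta$ is a polynomial on $\Omega\times\Omega$, while $\Theta^2$ is rational. By analytic continuation and (EXP) on $Y\times Y$, the function $\Theta$ is constant. Its value on the diagonal is $1$.

It follows that $\mathrm{Ric}=0$ and $\Delta_g\sigma=d$. Bochner's formula and Eq. S9 give $|\mathrm{Hess}\,\sigma|^2=\frac12\Delta_g|\nabla\sigma|^2=d$. Since the trace of the Hessian is also $d$, we get $\mathrm{Hess}\,\sigma=g$.

The differences $\sigma(\cdot,y)-\sigma(\cdot,y')$ therefore have parallel gradients. They are restrictions of affine functions on $\mathbb R^N$, and their gradients at $y'$ span the tangent space. Choose $d$ linear combinations with orthonormal gradients and drop the constants. This defines $\xi$. Finally, cross differences of Eq. S12 give Eq. S10 for $v,v'\in\Omega-\Omega$, and these vectors span $W$. □

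**Lemma S4.2** (The distance determines the kernel). *Let $y\in\Omega$ and $z\in Z$ satisfy $\sigma(\cdot,z)=\sigma(\cdot,y)$ on $Y$. Then $\Phi_t(\cdot,z)=\Phi_t(\cdot,y)$ on $Y$ for all $t>0$.*

*Proof.* Put $f=\Phi_t(\cdot,z)-\Phi_t(\cdot,y)$ and $R=\Phi_t(\cdot,y)+\sigma(\cdot,y)/t$. As $t\to0$ we have $tf\to0$, and $R$ is bounded modulo constants by Eq. S11. Equation S8 gives

$$t\,\partial_tf+\nabla\sigma(\cdot,y)\cdot\nabla f=t\big(\tfrac12\nabla f\cdot\nabla f+\nabla R\cdot\nabla f+Lf\big).$$

Use the flat coordinates $\xi-\xi(y)$, and define coefficient vectors $f_1,f_2$ as before. Take $K$ so large that $f_2$ determines an element of $U|_\Omega\otimes\mathbb C$ up to an affine function of $\xi$.

Every term in a nonconstant Taylor coefficient of $\nabla f\cdot\nabla f$ contains a coefficient of $f$ of order at least $2$. Put $\omega(t)=\sup_{s\le t}s(|f_1(s)|+|f_2(s)|)$, which tends to $0$. Then

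$$\Big|\frac d{dt}(tf_1)\Big|\le C\omega\,(1+|f_2|),\qquad t\frac d{dt}|f_2|+2|f_2|\le C\omega\,(1+|f_2|).$$

For small $t$ the second inequality gives $\frac d{dt}(t^{3/2}|f_2|)\le Ct^{1/2}\omega$, so $|f_2|\le C\omega$. The first then gives $t|f_1|\le Ct\omega$. Hence $\omega\le Ct\omega$, and $\omega=0$ for small $t$.

Thus $f$ is constant on $Y$ for small $t$, and the equation gives $\partial_tf=0$. By analyticity $f$ is the same constant for all $t$. It tends to $0$ as $t\to\infty$. □

## S5 Identifying the process

We use twice the following consequence of the fact that eigenfunctions separate points. For $y\in Z_{\mathbb R}$ and $z\in Z$,

$$q_t(\bar z,z)-q_t(\bar z,y)-q_t(y,z)+q_t(y,y)=\sum_ke^{-\lambda_kt}|\phi_k(z)-\phi_k(y)|^2\tag{S13}$$

vanishes only if $z=y$.

**Lemma S5.1** (The log kernel is quadratic). *The map $\xi:Y\to\mathbb C^d$ has a real polynomial inverse $\iota$, and $\Phi_t(\iota(a),\iota(a'))$ has total degree at most $2$ in $(a,a')$.*

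*Proof.* Suppose $y\in\Omega$, $z\in Y$ and $\xi(z)=\xi(y)$. By Eq. S10, $\sigma(\cdot,z)=\sigma(\cdot,y)$ on $Y$. Lemma S4.2 and Eq. S13 give $z=y$. So $\xi|_Y$ has one-point fibers over a Zariski dense set, and it has a real rational inverse $\iota$.

Consider a meromorphic map $\chi(w)=\sum_{j\ge-n}\chi_jw^j$ from a punctured disc into $Y$, and suppose $\xi\circ\chi$ has a pole of order at most $m\ge0$. Note that $\chi_j\in W$ for $j\ne0$. The function

$$\Phi_t(\chi,\bar\chi)=\log\sum_ke^{-\lambda_kt}|\phi_k(\chi)|^2$$

is nonnegative and nonincreasing in $t$. By Lemma S2.2, its average over the circle $|w|=r$ is

$$I_t(r)=\sum_j\kappa_j(t)\,r^{2j}+C_t,\qquad\kappa_j(t)=\chi_j^TA_t\bar\chi_j,$$

where $C_t$ does not depend on $r$.

Suppose some $\kappa_j$ with $j<-m$ is not identically zero, and take the least such $j$. Letting $r\to0$ shows that $\kappa_j$ is nonnegative and nonincreasing. But $\xi(\chi_j)=0$, so $\kappa_j(t)\to0$ as $t\to0$ by Eq. S10. Then $\kappa_j\equiv0$, a contradiction. Hence

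$$I_t(r)=O(r^{-2m})\qquad(r\to0).\tag{S14}$$

If $\iota$ were not polynomial, its restriction $\chi$ to some complex line would have a pole at a finite point. There $m=0$, so Eq. S14 bounds the circle averages of $\log|\phi_k(\chi)|$ from above. Then no $\phi_k(\chi)$ has a pole, and neither does $\chi=F(\phi(\chi))$. So $\iota$ is polynomial.

Now take $\chi(w)=\iota(a/w)$ for $a\in\mathbb C^d$, so that $m=1$. The polynomial $\Phi_t(\iota(a),\iota(\bar a))$ is nonnegative, and hence so is its top homogeneous part. If its degree exceeded $2$, then by Eq. S14 this part would have zero average on every circle $\{e^{i\tau}a\}$ and would vanish. So the degree in $(a,\bar a)$ is at most $2$, which is the claim. □

In the coordinates $a=\xi$, the mixed Hessian of $\Phi_t$ is a constant matrix, invertible for small $t$ by Eq. S10. Differentiating Eq. S8 in the second variable therefore shows that $b$ is affine. Equations S8 and S9 are now polynomial identities on $Y\times Z$. The proofs in section S4 used only these equations and Lemma S2.3, so from here on we may take $\Omega=Y\cap\mathbb R^N\cong\mathbb R^d$.

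**Lemma S5.2** (The words fill one Gaussian space). *We have $Z=Y$, and $\xi$ has a nondegenerate Gaussian law under $\pi$.*

*Proof.* For $z\in M$, the real polynomial $a\mapsto\sigma(\iota(a),z)$ satisfies Eq. S9. Comparing leading terms shows that it has degree at most $2$ and that its Hessian is an orthogonal projection. The trace of this Hessian is an integer and is affine in $z$. By (ND) it is constant, and it equals $d$ on $M\cap Y$. So

$$\sigma(\iota(a),z)=\tfrac12|a-a_z|^2,$$

where $a_z$ is affine in $z$. Put $z^*=\iota(a_z)$. Lemma S4.2 gives

$$\Phi_t(x,z)=\Phi_t(x,z^*)\qquad(x\in Y)\tag{S15}$$

for $z\in M$. Both displayed identities extend to $z\in Z$ by Zariski density.

Fix a small $t$, and write $\Phi_t(\iota(a),\iota(a'))=a^TBa'+h(a)+h(a')$ with $B$ invertible and $h$ quadratic. Since $\mu_{t,\iota(a)}$ has mass one,

$$\int e^{a^TBa_z}\,e^{h(a_z)}\,\pi(dz)=e^{-h(a)}\qquad(a\in\mathbb R^d).$$

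So $e^h$ times the law of $a_z$ is a multiple of a Gaussian measure. It is nondegenerate because $a_z=\xi(z)$ on $M\cap Y$, which is Zariski dense in $Y$. Hence $a_z$ has a nondegenerate Gaussian law. Every component of $Z$ has positive mass, so every component has dimension $d$.

Let $Y'$ be any component. Everything proved for $Y$ applies to it, giving maps $\xi'$ and $x\mapsto x^\dagger\in Y'$. For real $x\in Y$ and $z\in Y'$,

$$|\xi(x)-\xi(z^*)|^2=2\sigma(x,z)=|\xi'(x^\dagger)-\xi'(z)|^2.$$

Take $x=z^*$. Then $x^\dagger=z$, and Eq. S15 for the two components gives $q_t(x,x)=q_t(x,z)=q_t(z,z)$. By Eq. S13, $z=x\in Y$. Thus $Y'=Y$. □

*Proof of Theorem 3.* Standardize $\xi$ to obtain $\zeta\sim N(0,I_d)$, which is an affine function of $u$ almost everywhere. By Lemmas S5.1 and S5.2, $\log p_4$ is a quadratic polynomial in $(\zeta(x),\zeta(y))$. So $(\zeta(X_0),\zeta(X_4))$ is a nondegenerate exchangeable Gaussian pair, and after a rotation $p_4=\prod_im_{r_i}$ with $0\le r_i<1$.

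No $r_i$ is zero. Otherwise no $\phi_k$ would depend on $\zeta_i$, contradicting $x=F(\phi(x))$. Hence $\mathcal H$ is the space of square-integrable functions of $\zeta$. On it, the Hermite polynomials diagonalize $P^4$ with finite multiplicities. It remains to identify $P$ itself.

The operator $P$ preserves the eigenspaces of $P^4$, so it maps polynomials in $\zeta$ to polynomials. It contracts every $L^m$ norm, and the Gaussian $L^m$ norm of a polynomial of degree $n$ has order $m^{n/2}$ as $m\to\infty$. So $P$ does not increase degrees. Being self-adjoint, it preserves the span of the Hermite polynomials of each degree. In particular, after another rotation, $P\zeta_i=\theta_i\zeta_i$ and $r_i=\theta_i^4$.

Write $P(\zeta_i^2-1)=\zeta^TS\zeta-\operatorname{tr}S$ with $S$ symmetric. The function $\zeta_i^2-1$ is an eigenfunction of $P^2=(P^4)^{1/2}$ with eigenvalue $\theta_i^4$, so $S$ has Frobenius norm $\theta_i^2$. Jensen's inequality $P\zeta_i^2\ge\theta_i^2\zeta_i^2$ gives $S_{ii}\ge\theta_i^2$. Hence $S=\theta_i^2e_ie_i^T$, and the conditional variance of $\zeta_i(X_1)$ given $X_0$ is the constant $1-\theta_i^2$.

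Let $f$ be a polynomial of degree $n\ge1$. The mean value theorem, Cauchy–Schwarz and the degree bound for $P|\zeta|^{2n-2}$ give

$$\big|Pf(\zeta)-f(\theta_1\zeta_1,\dots,\theta_d\zeta_d)\big|\le C(1+|\zeta|)^{n-1}.$$

So these two polynomials have the same part of degree $n$. It follows that $P$ multiplies the Hermite polynomial of multi-degree $(n_1,\dots,n_d)$ by $\prod_i\theta_i^{n_i}$. Since $P$ vanishes on $\mathcal H^\perp$, Mehler's formula gives Eq. 3. □

## S6 Loss on compact spaces

*Proof of Corollary 4.* The kernels $p_t$ are continuous and bounded below by $\min p>0$. In particular the chain has a spectral gap. Write $\kappa_t(x,x';y,y')$ for the log cross-ratio on the left of Eq. S1, now for every $t\ge1$, and fix $o\in\mathcal X$.

Suppose the functions $\kappa_t(\cdot,o;y,o)$ spanned a finite-dimensional space. A basis would be a continuous exact embedding whose law has compact connected support. Theorem 3 would then give $d=0$ and $p\equiv1$, which is excluded. So there are lags $t_1,\dots,t_{D+1}$ and points $x_0,\dots,x_{D+1},y_0,\dots,y_{D+1}$ with

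$$\det\big[\kappa_{t_j}(x_i,x_0;y_j,y_0)\big]_{i,j=1}^{D+1}\ne0.$$

Put $T=\max_jt_j$. Choose $\epsilon>0$ and open neighborhoods of these points so that the determinant stays nonzero when the points move within the neighborhoods and each value of $\log p_t$ changes by at most $\epsilon$. For large $n$, each neighborhood has $\pi_n$-mass at least some $m>0$ that does not depend on the sequence $(P_n)$.

Take any model of dimension $D$, and put $\widehat p_t(x,y)=\widehat P_t(x,y)/\pi_n(y)$. The corresponding matrix has entries $\langle u(x_i)-u(x_0),\,c_{t_j}(y_j)-c_{t_j}(y_0)\rangle$, so its determinant is zero at every choice of points.

Draw the points independently from $\pi_n$ conditioned on their neighborhoods. For every outcome, some triple $(t,i,j)$ has $|\log\widehat p_t(x_i,y_j)-\log p_t(x_i,y_j)|>\epsilon$. Hence for some $t\le T$,

$$(\pi_n\otimes\pi_n)\big\{|\log\widehat p_t-\log p_t|>\epsilon\big\}\ge\frac{m^2}{T(D+2)^2}.$$

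On this set $|\widehat p_t-p_t|\ge(1-e^{-\epsilon})\min p$. By the assumed uniform convergence, $\sum_x\pi_n(x)\|\widehat P_t(x,\cdot)-P_n^t(x,\cdot)\|_1$ is therefore bounded below for large $n$, by a positive constant that does not depend on the model or on the sequence. Pinsker's and Jensen's inequalities give the required $\delta$. □
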